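# A Critical Regularization Level for Teacher Bias in LLM Distillation without Target-Domain Reward Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher calibrated on source prompts may keep a small bias on target prompts, where no reward can be queried. We determine the worst-case cost of this bias for autoregressive linear-softmax students and rewards in $[0,1]$. Each student class and reference policy have a critical KL coefficient $\lambda_c$. Above it, a token-level bias $\delta$ costs order $\delta^2$, both in regularized return and in KL to the oracle student. Below it, every method loses order $\delta$ in return and a constant in oracle KL. We prove that $\lambda_c=0$ exactly when the student's features have perfect recall, a condition on parameter sharing that can be tested without rewards. For long answers, the critical level is universal. If the dimension is fixed, the reference lies in the student class, and the Fisher information per token has a nonsingular limit, then $\lambda_c\to\sqrt{2/(\pi e)}\approx0.484$.

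## 1 Introduction

Large language model (LLM) distillation often trains a small student by minimizing its reverse KL divergence to a teacher (Gu et al., 2024). The student then inherits the teacher's errors, and statistical theory studies how these errors propagate (Menon et al., 2021; Yamamoto and Wainwright, 2026).

Hu, Zhang, and Simchi-Levi (2026) consider reward feedback confined to source prompts. Their algorithm, IterCaL, calibrates the teacher there and distills it on target prompts. Its benchmark is the *oracle student*, which maximizes the KL-regularized target return within the student class and is assumed to be unique. Suppose the calibrated teacher has token-level error $\delta$ on the target. With KL coefficient $\lambda$ and horizon $H$, they bound the limiting return gap by $2\lambda H\delta$. They bound the KL to the oracle by a model-dependent power of $\delta$.

Further source queries cannot reduce this teacher error, so its true cost matters. An unrestricted policy pays only quadratically for errors in its reward model (Zhao et al., 2025). A restricted student, however, may have two very different policies with nearly equal returns, and a tiny bias can decide between them. Since target rewards are hidden, the learner cannot observe whether this has happened. This leads to our question:

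> *For which students does a nearly unbiased teacher guarantee a nearly oracle student, whatever the hidden reward?*

**Our contribution.** We show that the minimax cost of teacher bias changes order at a single regularization level $\lambda_c$ (Theorem 1).

| Regime | Return gap | KL to the oracle student |
|---|---|---|
| $\lambda>\lambda_c$ | $\asymp\delta^2$ | $\asymp\delta^2$ |
| $\lambda<\lambda_c$ | $\asymp\delta$ | $\asymp1$ |

Our two main results locate this level. Theorem 2 classifies the students with $\lambda_c=0$: they are exactly those with perfect recall. This extends the classification of convex exponential families (Matúš and Ay, 2003; Ohara and Ishi, 2017) from one prompt and one token to arbitrary prompt sets and horizons. Theorem 3 shows that, for long answers, $\lambda_c$ tends to $\sqrt{2/(\pi e)}$, independently of the features, vocabulary, and fixed dimension. Finally, Theorem 4 gives an explicit finite-horizon lower bound for every distillation method.

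**Paper structure.** Section 2 defines the risks and the critical level. Section 3 introduces perfect recall and a test for it. Section 4 states the main results, Section 5 gives the explicit lower bound, and Section 6 discusses their scope. Related work is in Appendix A and proofs are in Appendices B–E.

**Notation.** We write $\mathrm{TV}$ for total variation and $[N]=\{1,\dots,N\}$. For a function $g$ of a prompt and an answer, $\operatorname{osc}g$ is the largest difference between two of its values at the same prompt. The symbol $\propto$ normalizes each prompt separately. The symbol $\asymp$ means equality up to positive constant factors as $\delta\downarrow0$, with the student class, reference, and $\lambda$ fixed.

## 2 Model setup

Fix $m$ target prompts $x_1,\dots,x_m$, a finite vocabulary, and a horizon $H$. A prefix $s$ is a prompt followed by at most $H$ legal tokens, and $sa$ is its extension by the token $a$. Shorter answers are padded to length $H$. Let $\mathcal Y$ be the set of prompts paired with complete answers.

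We identify a policy with its law on $\mathcal Y$ under a uniformly drawn prompt. Thus $\mathrm{KL}(\pi\|\pi')$ is the answer-level KL averaged over prompts, and $\pi(s)$ is the probability of reaching $s$. A policy is *positive* if it has full support.

The student class is

$$
\pi_\theta(a\mid s)=\frac{\pi_0(a\mid s)\,e^{\theta^\top\phi(s,a)}}{\sum_b\pi_0(b\mid s)\,e^{\theta^\top\phi(s,b)}},\qquad \theta\in\mathbb R^d,\quad \|\phi(s,a)\|_2\le1,
$$

where $d\ge1$ and $\pi_0$ is positive. Hu et al. take $\pi_0$ uniform over legal tokens. After removing redundant directions, we assume that the differences $\phi(s,a)-\phi(s,b)$ span $\mathbb R^d$. We write $\mathbb E_\theta$ for expectation under $\pi_\theta$.

Given a positive reference $\pi_{\rm pre}$ and a reward $R:\mathcal Y\to[0,1]$, the regularized return is

$$
J_R(\theta)=\mathbb E_\theta R-\lambda\,\mathrm{KL}(\pi_\theta\|\pi_{\rm pre})
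=\text{const}-\lambda\,\mathrm{KL}(\pi_\theta\|Q),
$$

where $Q\propto\pi_{\rm pre}e^{R/\lambda}$ is the Gibbs policy. As the reward varies, $Q$ ranges over

$$
\mathcal G_\lambda=\{Q\text{ positive}:\operatorname{osc}\log(Q/\pi_{\rm pre})\le1/\lambda\}.
$$

This set grows as $\lambda$ decreases.

The oracle students form the set $O(Q)=\arg\min_\theta\mathrm{KL}(\pi_\theta\|Q)$. By Lemma 1, these sets are nonempty, and a single ball contains them for all $Q\in\mathcal G_\lambda$. Our model therefore agrees with that of Hu et al. when their parameter ball is large enough not to bind. If $O(Q)=\{\theta^\dagger\}$, their two errors are

$$
\Delta_Q(\theta)=\lambda\big[\mathrm{KL}(\pi_\theta\|Q)-\mathrm{KL}(\pi_{\theta^\dagger}\|Q)\big],\qquad
\mathcal K_Q(\theta)=\mathrm{KL}(\pi_\theta\|\pi_{\theta^\dagger}).
$$

The learner is given a positive teacher $P$ in place of $Q$. As in their work, its target bias is

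$$
d_{\rm tar}(P,Q)=\max_{s,a}\left|\log\frac{Q(a\mid s)}{P(a\mid s)}\right|.
$$

**Definition 1 (Transfer risks).** Let $\mathcal Q(P,\delta)$ contain those $Q\in\mathcal G_\lambda$ that have a unique oracle student and satisfy $d_{\rm tar}(P,Q)\le\delta$. Define

$$
\mathfrak D_\lambda(\delta)=\sup_P\inf_{\hat\theta}\sup_{Q\in\mathcal Q(P,\delta)}\mathbb E\,\Delta_Q(\hat\theta),\qquad
\mathfrak K_\lambda(\delta)=\sup_P\inf_{\hat\theta}\sup_{Q\in\mathcal Q(P,\delta)}\mathbb E\,\mathcal K_Q(\hat\theta).
$$

The infima range over random student parameters, and an empty supremum is zero.

**Definition 2 (Critical level).**

$$
\lambda_c=\sup\{\lambda>0:\text{some }Q\in\mathcal G_\lambda\text{ has two distinct oracle students}\}\in[0,\infty].
$$

**Practical relevance.** In the protocol of Hu et al., $P$ is the source-calibrated policy evaluated on target prompts. Definition 1 measures the error left after unlimited source queries and target rollouts. All our lower bounds use $P\in\mathcal G_\lambda$, so they apply within that protocol. Take the source prompts to be copies of the target prompts, give them a reward whose Gibbs policy is $P$, and use a calibration class containing $P$. The learner's observations are then the same for every $Q\in\mathcal Q(P,\delta)$.

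## 3 Algorithm

This section gives a test on the student's features. By Theorem 2, it accepts exactly when teacher bias has a second-order cost at every $\lambda$.

Center the features by setting $\psi(s,a)=\phi(s,a)-\sum_b\pi_0(b\mid s)\phi(s,b)$.

- A prefix $s$ is *active* if $\psi(s,\cdot)\not\equiv0$, so that $\theta$ affects its next token.
- At an active prefix, the vector $\psi(s,a)$ is the *move* made by token $a$. Its law under $\pi_0(\cdot\mid s)$ is the *menu* $\nu_s$.
- For any prefix $s$, $\operatorname{last}(s)$ is the most recent move made on the way to $s$, or $\varnothing$ if there was none.
- An *information set* $I$ is a maximal set of active prefixes with the same menu $\nu_I$ and the same last move.

Each menu has mean zero, so it spans at most $|\operatorname{supp}\nu_I|-1$ dimensions. Together the menus span $\mathbb R^d$. Hence

$$
\sum_I\big(|\operatorname{supp}\nu_I|-1\big)\ge d. \tag{1}
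$$

**Definition 3 (Perfect recall).** The student has *perfect recall* if equality holds in (1).

Under equality, the spans of the menus form a direct sum, and the mean-zero relation is the only linear dependence within a menu. Every move is therefore nonzero and belongs to exactly one information set. Each information set has its own free move probabilities, and its prefixes all follow the same sequence of earlier moves. This is Kuhn's (1953) notion of perfect recall, expressed through features.

**Algorithm 1: Recall test**

1. Set $\mathcal I\gets\emptyset$.
2. For each active target prefix $s$:
   - Insert $(\nu_s,\operatorname{last}(s))$ into the set $\mathcal I$.
   - Let $r$ be the dimension spanned by the menus in $\mathcal I$.
   - If $\sum_{(\nu,\cdot)\in\mathcal I}(|\operatorname{supp}\nu|-1)>r$, **reject**.
3. **Accept.**

The direct-sum property shows that a student with perfect recall is never rejected. After a complete scan, $r=d$, so every other student is rejected. The test stores at most $d+1$ pairs. Acceptance requires visiting all active prefixes, whereas a rejection found on any subset, such as a few rollouts, is conclusive.

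## 4 Theoretical guarantee

We first establish the two regimes and then locate the boundary between them.

**Theorem 1 (Two regimes).** Fix any student class and reference.

(a) If $\lambda>\lambda_c$, there is $c\in(0,1]$ such that

$$
\Delta_Q(\theta)\ge c\lambda\,\mathcal K_Q(\theta)\qquad\text{for all }Q\in\mathcal G_\lambda,\ \theta\in\mathbb R^d. \tag{2}
$$

Whenever $d_{\rm tar}(P,Q)\le\delta$, every direct-matching solution $\hat\theta\in O(P)$ satisfies

$$
\Delta_Q(\hat\theta)\le\frac{2\lambda H^2\delta^2}{c},\qquad \mathcal K_Q(\hat\theta)\le\frac{2H^2\delta^2}{c^2}.
$$

Moreover, $\mathfrak D_\lambda(\delta)\asymp\mathfrak K_\lambda(\delta)\asymp\delta^2$.

(b) If $\lambda<\lambda_c$, then $\mathfrak D_\lambda(\delta)\asymp\delta$ and $\mathfrak K_\lambda(\delta)\asymp1$.

Below $\lambda_c$, the linear dependence on $\delta$ in the return bound of Hu et al. is thus optimal. Their oracle-KL bound holds for each fixed reward, but no method achieves a vanishing bound uniformly over rewards. Above $\lambda_c$, inequality (2) makes their Łojasiewicz exponent equal to one for all rewards and improves their guarantee.

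**Corollary 1.** Let $\lambda>\lambda_c$. Assume the hypotheses of the approximate-transfer corollary of Hu et al. (2026), with target bias $\delta$ and a parameter ball containing $\theta^\dagger$. With their constant $K^{\rm src}_{\rm opt}$, IterCaL satisfies

$$
c\lambda\,\mathbb E\,\mathcal K_Q(\theta_T)\le\mathbb E\,\Delta_Q(\theta_T)\le2K^{\rm src}_{\rm opt}(T+1)^{-1/4}+\frac{2\lambda H^2\delta^2}{c}.
$$

**Students without a transition.** The next result identifies when the second-order regime covers every $\lambda$.

**Theorem 2 (Classification).** For any reference, the following are equivalent.

1. The student has perfect recall.
2. For every positive $Q$, the function $\theta\mapsto\mathrm{KL}(\pi_\theta\|Q)$ has exactly one stationary point, and $\Delta_Q=\lambda\mathcal K_Q$.
3. $\lambda_c=0$.

For these students, Theorem 1(a) holds with $c=1$. Hu et al. compute the identity $\Delta_Q=\lambda\mathcal K_Q$ in their one-token separation example. That student has two information sets and perfect recall, which explains the identity.

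Perfect recall leaves little room for compression. Consider one prompt, two tokens, and a student that is active at every nonterminal prefix. Since a move determines its information set, induction on length shows that distinct prefixes have distinct last moves. Perfect recall then forces $d=2^H-1$. Every smaller student of this kind has $\lambda_c>0$.

**Long answers.** We now consider a sequence of models indexed by $H$, with $d$ and $m$ fixed. The vocabulary, features, and base policy may change with $H$. Let $V_\theta(s)$ be the covariance of $\phi(s,a)$ under $\pi_\theta(\cdot\mid s)$, and let $s_h$ be the prefix before token $h$.

**Assumption 1.** The reference is $\pi_{\rm pre}=\pi_0$. For each $j\in[m]$, under $\pi_0(\cdot\mid x_j)$,

$$
\frac1H\sum_{h=1}^HV_0(s_h)\longrightarrow\Sigma_j\quad\text{in probability},
$$

where $\Sigma_j$ is deterministic and $\Sigma=m^{-1}\sum_j\Sigma_j$ is positive definite.

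Any reference within the student class can serve as $\pi_0$ after translating $\theta$. The convergence holds, for example, for fixed finite-context models whose contexts form an irreducible Markov chain. The assumption also covers the arbitrary-horizon family of Hu et al., whose feature is $a_{h-1}a_h$.

**Theorem 3 (Universal critical level).** Under Assumption 1,

$$
\lim_{H\to\infty}\lambda_c=\lambda_\circ:=\sqrt{\frac2{\pi e}}=0.4839\ldots
$$

The constant equals $\mathbb E(Z^2-1)_+$ for a standard normal $Z$. It is asymptotically attained by a reward that pays when a feature total lies more than one standard deviation from its reference mean, in either direction. Below $\lambda_\circ$, the student gains by committing to one of the two directions, and a small teacher bias can determine which.

## 5 A Separation from Every Distillation Method

The constants in Theorem 1(b) depend on the model. We next give an explicit bound for students that can be trained to succeed on many mutually exclusive tasks.

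**Theorem 4.** Let $E_1,\dots,E_N\subseteq\mathcal Y$ be disjoint. Suppose that

$$
\max_\theta\big\{\pi_\theta(E_k)-\lambda\,\mathrm{KL}(\pi_\theta\|\pi_{\rm pre})\big\}\ge v>\frac{d+1}N\qquad\text{for every }k\in[N].
$$

Then $\lambda<\lambda_c$, and for every $\delta>0$,

$$
\mathfrak K_\lambda(\delta)\ge\log\frac1{1-v+(d+1)/N}.
$$

The bound still holds if the teacher is required to have a higher true regularized return than every student.

The threshold $(d+1)/N$ is sharp whenever $d+1$ divides $N$. To see this, take $H=m=1$ and split $N$ tokens into $d+1$ equal groups. Let the student choose the group probabilities freely and sample uniformly within groups. It has perfect recall, and its best return for each single-token task tends to $(d+1)/N$ as $\lambda\downarrow0$.

**Example.** Take one prompt, tokens $\pm1$, and a uniform reference. Let each of $d$ parameters control the token mean in its own block of $n$ positions. The sign patterns of the block sums give $N=2^d$ disjoint tasks.

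Fix $\epsilon\in(0,1/2)$ and suppose $\mu^2:=2\log(d/\epsilon)/n<1$. By Hoeffding's inequality, token means $\pm\mu$ produce any desired pattern with probability at least $1-\epsilon$. The KL cost is at most $dn\mu^2$. Hence, if $\lambda\le\epsilon/(2d\log(d/\epsilon))$,

$$
\mathfrak K_\lambda(\delta)\ge-\log\big(2\epsilon+(d+1)2^{-d}\big)\qquad\text{for every }\delta>0.
$$

## 6 Discussion

The student's features, the reference, and the KL coefficient determine the worst-case order of the cost of teacher bias. All three are known before any reward is observed. Perfect recall gives a second-order cost at every coefficient. Under Assumption 1, students with long answers have this protection above $\sqrt{2/(\pi e)}$ and lose it below.

Our lower bounds are worst-case statements, so an individual reward can be benign below $\lambda_c$. We do not determine the rates at $\lambda=\lambda_c$ or treat a binding norm constraint. Theorem 3 also keeps $d$ fixed. The tabular student shows that its conclusion can fail when $d$ grows exponentially in $H$, and the intermediate range remains open.

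## A Related Work

**Statistical theory of distillation.** Hu et al. (2026) is the closest work and supplies our model, errors, and measure of bias. Their separation concerns regularized direct matching on one instance with a fixed teacher bias. Our lower bounds apply to every method and to arbitrarily small bias. Yamamoto and Wainwright (2026) reduce bias propagation by fitting teachers to student residuals. Xu et al. (2026) and Liu et al. (2026) give oracle inequalities for misspecified sequence models in forward and reverse KL, respectively. In those two works the teacher's law is the learning target, whereas here it only approximates a hidden target.

**Policy optimization.** Zhao et al. (2025) use the quadratic dependence of regularized return on reward error for Gibbs policies. Bhandari and Russo (2024), Mei et al. (2023), and Chen et al. (2026) give conditions for global optimality of policy gradients in restricted classes. Theorem 2 gives a necessary and sufficient condition, uniform over rewards, on token trees. The proof of Theorem 3 uses Le Cam's method of local asymptotic normality (see van der Vaart, 1998). Second-order bounds for Gaussian averages of bounded functions also appear in randomized smoothing (Levine et al., 2020).

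**Information geometry and perfect recall.** Csiszár (1975) proved the Pythagorean identity for linear families. Bauschke et al. (2009) extended the Bunt–Motzkin theorem to Bregman distances: a closed subset of the open domain with unique projections is convex. Our Lemma 2 is essentially their Proposition 3.2. The quantity $1/\lambda_c$ is analogous to Federer's (1959) reach, and Lemma 3 adapts a classical fixed-point argument for Chebyshev sets (Vlasov, 1961).

That perfect recall gives a linear description of behavior is the basis of the sequence form (Kuhn, 1953; von Stengel, 1996). The new part of Lemma 5 is the converse for arbitrary real features. The classification of Ohara and Ishi (2017), following Matúš and Ay (2003), covers $H=m=1$. It does not apply directly at longer horizons, where the answer laws generally form a curved exponential family.

## B Mathematical Tools

We use four published results.

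**Fixed points (Kakutani, 1941).** A correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has nonempty convex values and a closed graph. Brouwer's theorem is the single-valued case.

**Covering dimension (Hurewicz and Wallman, 1941).** Let $U_1,\dots,U_N$ be a relatively open cover of a closed ball in $\mathbb R^d$. There is a continuous partition of unity $(h_k)$ such that $h_k$ vanishes outside $U_k$ and at most $d+1$ of the functions are nonzero at any point.

**Martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).** Consider a sequence of vector martingales started at zero, with increments bounded by constants tending to zero. If their total predictable covariances converge in probability to a deterministic matrix $\Sigma$, their terminal values converge in law to $N(0,\Sigma)$.

**Testing inequality (Bretagnolle and Huber, 1979).** For laws $p,q$ and any event $A$, we have $p(A)+q(A^c)\ge\frac12e^{-\mathrm{KL}(p\|q)}$.

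We also record four elementary facts about the model.

**(F1)** The function $\theta\mapsto\log\pi_\theta(y)$ is concave and $2H$-Lipschitz, with Hessian $-\sum_hV_\theta(s_h)$. Under $\pi_\theta$, its gradient $S_\theta$ is a sum of martingale differences of norm at most $2$, with conditional covariances $V_\theta(s_h)$. Since the feature differences span $\mathbb R^d$, the Fisher matrix $F_\theta=\mathbb E_\theta S_\theta S_\theta^\top$ is positive definite.

**(F2)** The parameter $\theta$ is a fixed affine function of the log-odds $\log[\pi_\theta(sa)/\pi_\theta(sb)]$. It is therefore a Lipschitz function of $\pi_\theta$ wherever all probabilities are bounded away from zero.

**(F3)** For positive $P,Q$,

$$
|\log(Q/P)|\le H\,d_{\rm tar}(P,Q),\qquad d_{\rm tar}(P,Q)\le\operatorname{osc}\log(Q/P).
$$

The first bound is the chain rule. The second follows from $Q(a\mid s)/P(a\mid s)=\mathbb E_P[Q/P\mid sa]\,/\,\mathbb E_P[Q/P\mid s]$.

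**(F4)** Pinsker's inequality and the triangle inequality give $\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi\|\pi'')\ge\mathrm{TV}(\pi',\pi'')^2$.

## C Proofs in Section 4

We state seven lemmas and derive the theorems from them. The lemmas are proved in Appendix D.

**Lemma 1 (Existence).** For every positive $Q$, the set $O(Q)$ is nonempty. The set $\{(Q,\theta):Q\in\mathcal G_\lambda,\ \theta\in O(Q)\}$ is compact.

Moving a policy toward one of its oracle students makes that oracle unique.

**Lemma 2 (Breaking ties).** Let $P$ be positive, $\vartheta\in O(P)$, and $Q\propto P^{1-t}\pi_\vartheta^t$ with $t\in(0,1]$. Then $O(Q)=\{\vartheta\}$ and $\Delta_Q\ge t\lambda\mathcal K_Q$.

Above the critical level, every Gibbs policy arises in this way with a common $t$.

**Lemma 3 (Quadratic growth).** If $\lambda>\lambda_c$, then (2) holds for some $c\in(0,1)$.

**Lemma 4 (Stationary tilts).** Let $\lambda>\lambda_c$, and let $g:\mathcal Y\to\mathbb R$ satisfy $\mathbb E_0[gS_0]=0$. Suppose that $Q_t\propto\pi_0e^{tg}$ lies in $\mathcal G_\lambda$ for all $t\in[0,1]$. Then

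$$
\mathbb E_\theta g-\mathbb E_0g\le\mathrm{KL}(\pi_\theta\|\pi_0)\qquad\text{for all }\theta.
$$

For the classification, consider the vector space of functions

$$
\mathcal F=\{\theta\mapsto\mathbb E_\theta g:\ g\in\mathbb R^{\mathcal Y}\}.
$$

For each $\vartheta$, the map

$$
\mathcal F\to\mathbb R^{d+1},\qquad f\mapsto\big(f(\vartheta),\nabla f(\vartheta)\big) \tag{3}
$$

is onto, because $g=b+z^\top S_\vartheta$ is sent to $(b,F_\vartheta z)$. Thus $\dim\mathcal F\ge d+1$, with equality exactly when (3) is injective.

**Lemma 5 (Minimal dimension).** The student has perfect recall if and only if $\dim\mathcal F=d+1$.

The last two lemmas concern long answers. In the coordinates $u=\sqrt H\,\theta$, write

$$
Y=\frac{S_\theta}{\sqrt H},\qquad V=\frac1H\sum_hV_\theta(s_h),\qquad \ell=\log\frac{\pi_\theta}{\pi_0}.
$$

**Lemma 6 (Gaussian limit).** Suppose Assumption 1 holds, $u_H\to u$, and $\theta=u_H/\sqrt H$. Under $\pi_\theta(\cdot\mid x_j)$,

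$$
(Y,V,\ell)\Rightarrow\big(Y_j,\ \Sigma_j,\ u^\top Y_j+\tfrac12u^\top\Sigma_ju\big),\qquad Y_j\sim N(0,\Sigma_j).
$$

Every moment of $(Y,V,\ell)$ is bounded uniformly in $H$.

**Lemma 7 (Localization).** Under Assumption 1, for each $\lambda>0$ there is $M$ such that, for all large $H$, every oracle student of every $Q\in\mathcal G_\lambda$ satisfies $\sqrt H\|\theta\|_2\le M$.

### Proof of Theorem 1 and Corollary 1

*Upper bounds.* Let $Q\in\mathcal Q(P,\delta)$ have oracle $\theta^\dagger$, and put

$$
\varepsilon(\theta)=\lambda\big[\mathrm{KL}(\pi_\theta\|P)-\mathrm{KL}(\pi_{\theta^\dagger}\|P)\big].
$$

By (F3),

$$
\Delta_Q(\theta)=\varepsilon(\theta)+\lambda(\mathbb E_\theta-\mathbb E_{\theta^\dagger})\log\frac PQ
\le\varepsilon(\theta)+2\lambda H\delta\,\mathrm{TV}(\pi_\theta,\pi_{\theta^\dagger}). \tag{4}
$$

Direct matching has $\varepsilon\le0$, so $\mathfrak D_\lambda(\delta)\le2\lambda H\delta$ for every $\lambda$. The output $\hat\theta=0$ and Lemma 1 show that $\mathfrak K_\lambda$ is bounded.

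If $\lambda>\lambda_c$, Lemma 3 gives (2). Pinsker's inequality then bounds the last term of (4) by

$$
\sqrt{2\lambda H^2\delta^2\Delta_Q/c}\le\tfrac12\Delta_Q+\lambda H^2\delta^2/c.
$$

Consequently,

$$
c\lambda\mathcal K_Q(\theta)\le\Delta_Q(\theta)\le2\varepsilon(\theta)+2\lambda H^2\delta^2/c.
$$

This proves the upper bounds in (a).

In proving their corollary, Hu et al. show that $\lambda\,\mathbb E\,\mathrm{KL}(\pi_{\theta_T}\|P)$ exceeds the minimum of $\lambda\,\mathrm{KL}(\pi_\theta\|P)$ over their ball by at most $K^{\rm src}_{\rm opt}(T+1)^{-1/4}$. The ball contains $\theta^\dagger$, so the same quantity bounds $\mathbb E\,\varepsilon(\theta_T)$. Corollary 1 follows.

*Lower bound in (a).* Take $P=\pi_{\rm pre}$, with oracle $\vartheta$, and let $g$ be the first coordinate of $S_\vartheta$. For $\delta\le1/\lambda$, set $t=\delta/\operatorname{osc}g$ and $Q\propto Pe^{tg}$. Both $P$ and $Q$ lie in $\mathcal Q(P,\delta)$.

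The gradient of $\mathrm{KL}(\pi_\theta\|Q)$ at $\vartheta$ is $-t$ times the first column of $F_\vartheta$, which is nonzero. Its Hessian is bounded, uniformly in $Q\in\mathcal G_\lambda$, on a ball containing all oracles. The oracles of $P$ and $Q$ are therefore at distance at least a constant times $\delta$. By (F2), the same holds in total variation. Facts (F4) and (2) now give lower bounds of order $\delta^2$ for both risks.

*Lower bound in (b).* Choose $\lambda'>\lambda$ and $P\in\mathcal G_{\lambda'}$ with distinct oracles $\theta_1,\theta_2$. Define

$$
M=\max_i\operatorname{osc}\log(\pi_{\theta_i}/P)>0,\qquad t=\delta/M,\qquad Q_i\propto P^{1-t}\pi_{\theta_i}^t.
$$

Then $\operatorname{osc}\log(Q_i/P)\le\delta$. If $\delta\le\min\{M,1/\lambda-1/\lambda'\}$, Lemma 2 and (F3) give $Q_i\in\mathcal Q(P,\delta)$, with oracle $\theta_i$. By (F4) and Lemma 2, every $\hat\theta$ satisfies

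$$
\max_i\mathbb E\,\mathcal K_{Q_i}(\hat\theta)\ge\tfrac12\mathrm{TV}(\pi_{\theta_1},\pi_{\theta_2})^2,\qquad
\max_i\mathbb E\,\Delta_{Q_i}(\hat\theta)\ge\frac{\lambda\delta}{2M}\mathrm{TV}(\pi_{\theta_1},\pi_{\theta_2})^2.
$$

This proves (b). ∎

### Proof of Theorem 2

*1 implies 2.* By Lemma 5, the map (3) is injective at every point. Let $\vartheta$ be a stationary point, which exists by Lemma 1. The function

$$
f(\theta)=\mathrm{KL}(\pi_\theta\|Q)-\mathrm{KL}(\pi_\theta\|\pi_\vartheta)=\mathbb E_\theta\log(\pi_\vartheta/Q)
$$

belongs to $\mathcal F$ and has zero gradient at $\vartheta$. It is therefore constant. Thus $\vartheta$ is the unique minimizer and $\Delta_Q=\lambda\mathcal K_Q$. Since this applies to every stationary point, there is only one.

*2 implies 3.* Every oracle student is a stationary point.

*3 implies 1.* Suppose $f(\theta)=\mathbb E_\theta g$ has $\nabla f(0)=\mathbb E_0[gS_0]=0$. Fix $b\in\mathbb R$. For small enough $\lambda>0$, the set $\mathcal G_\lambda$ contains all the policies proportional to $\pi_0e^{tbg}$, $t\in[0,1]$. Lemma 4 gives

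$$
b\,[f(\theta)-f(0)]\le\mathrm{KL}(\pi_\theta\|\pi_0).
$$

As $b$ is arbitrary, $f$ is constant. Hence (3) is injective at $0$, and Lemma 5 gives perfect recall. ∎

### Proof of Theorem 3

For a unit vector $z$, put $X=z^\top Y$ and $W=z^\top Vz$. In the coordinates $u$, fact (F1) gives $\partial_z\pi_\theta=\pi_\theta X$ and $\partial_z^2\pi_\theta=\pi_\theta(X^2-W)$. Therefore

$$
\partial_z^2J_R=\mathbb E_\theta[R(X^2-W)]-\lambda\,\mathbb E_\theta X^2-\lambda\,\mathbb E_\theta[\ell(X^2-W)]. \tag{5}
$$

If $\varphi$ is the standard normal density, then $(x^2-1)\varphi(x)=-(x\varphi(x))'$. It follows that $\mathbb E(Z^2-1)_+=2\varphi(1)=\lambda_\circ$.

*Upper bound.* Fix $\lambda>\lambda_\circ$ and take $M$ from Lemma 7. Replacing the first term of (5) by $\mathbb E_\theta(X^2-W)_+$ gives an upper bound valid for every reward.

Along any sequence with $H\to\infty$ and $(u_H,z_H)\to(u,z)$, Lemma 6 yields

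$$
\mathbb E_\theta(X^2-W)_+\to\lambda_\circ\,z^\top\Sigma z,\qquad
\mathbb E_\theta X^2\to z^\top\Sigma z,\qquad
\mathbb E_\theta[\ell(X^2-W)]\to0.
$$

The last limit holds because $(z^\top Y_j)^2-z^\top\Sigma_jz$ is centered and even in $Y_j$. The upper bound thus tends to $(\lambda_\circ-\lambda)z^\top\Sigma z<0$.

By compactness, for all large $H$, every $J_R$ is strictly concave on $\{\|u\|_2\le M\}$. This ball contains all its maximizers, so the oracle is unique. Hence $\lambda_c\le\lambda$ for all large $H$.

*Lower bound.* Work at $\theta=0$. Fix a unit vector $z$ and $\eta\in(0,1/2)$, and put $\sigma_j^2=z^\top\Sigma_jz$. At prompt $x_j$, define

$$
R^0=\eta+(1-2\eta)\,\mathbf 1\{X^2>\sigma_j^2>0\},\qquad T=\frac{Y}{1+\|Y\|_2}.
$$

Lemma 6 and Gaussian symmetry give $\mathbb E_0[R^0Y]\to0$. The matrix $\mathbb E_0[YT^\top]$ has a positive definite limit because $\Sigma$ is positive definite. Thus

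$$
b_H=\mathbb E_0[YT^\top]^{-1}\,\mathbb E_0[R^0Y]\longrightarrow0.
$$

For large $H$, the reward $R=R^0-b_H^\top T$ takes values in $[0,1]$ and satisfies $\mathbb E_0[RY]=0$.

For any $\lambda>\lambda_c$, apply Lemma 4 with $g=R/\lambda$. Its hypothesis holds because $\pi_{\rm pre}=\pi_0$. The lemma says that $0$ maximizes $J_R$, so (5) is nonpositive there. Since $\ell=0$ at that point,

$$
\lambda_c\ge\frac{\mathbb E_0[R(X^2-W)]}{\mathbb E_0X^2}.
$$

By Lemma 6, the right side tends to $(1-2\eta)\lambda_\circ$. Letting $\eta\downarrow0$ completes the proof. ∎

## D Proofs of the Supporting Lemmas

### Proof of Lemma 1

The function $\mathrm{KL}(\cdot\|Q)$ attains its minimum on the compact closure of the student class. Let $\bar\pi=\lim_n\pi_{\theta_n}$ be any minimizer. We show that it is a student.

Let $U$ be the span of the differences $\phi(s,a)-\phi(s,b)$ for which $\bar\pi(sa)\bar\pi(sb)>0$. The corresponding log-odds converge, so the orthogonal projection of $\theta_n$ onto $U$ converges. Replace that projection by its limit, and call the resulting student $p_n$. The parameter change tends to zero, so $p_n\to\bar\pi$ by (F1).

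At every prefix reached by $\bar\pi$, the policies $p_n$ and $\bar\pi$ have the same odds among the tokens that $\bar\pi$ uses. Hence $p_n\le\bar\pi$ on $\operatorname{supp}\bar\pi$. If $\bar\pi$ is positive, this forces $\bar\pi=p_n$.

Otherwise, let $\eta_n>0$ be the mass of $p_n$ outside $\operatorname{supp}\bar\pi$. Then $\eta_n\to0$, and the $\ell_1$ distance between $p_n$ and $\bar\pi$ on that support is also $\eta_n$. For large $n$,

$$
\mathrm{KL}(p_n\|Q)\le\mathrm{KL}(\bar\pi\|Q)+O(\eta_n)+\eta_n\log\eta_n<\mathrm{KL}(\bar\pi\|Q),
$$

which contradicts minimality.

Finally, by joint continuity, the pairs consisting of $Q\in\mathcal G_\lambda$ and a minimizing law form a compact set. All these laws are positive, and (F2) maps them continuously to their parameters. ∎

### Proof of Lemma 2

All policies have the same prompt marginal, so

$$
\mathrm{KL}(\pi_\theta\|Q)=(1-t)\,\mathrm{KL}(\pi_\theta\|P)+t\,\mathrm{KL}(\pi_\theta\|\pi_\vartheta)+\text{const}.
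$$

The first term is minimized at $\vartheta$, and the second vanishes only there. Both claims follow. ∎

### Proof of Lemma 3

Represent a positive policy by its logarithm in $\mathbb R^{\mathcal Y}$, modulo functions of the prompt. On this quotient, $\operatorname{osc}$ is a norm, and $\mathcal G_\lambda$ is the closed ball of radius $1/\lambda$ around $\log\pi_{\rm pre}$.

Choose $\lambda'\in(\lambda_c,\lambda)$. Each $r\in\mathcal G_{\lambda'}$ has a unique oracle $\theta(r)$, which is continuous in $r$ by Lemma 1. Choose $c\in(0,1)$ such that

$$
c\,\operatorname{osc}\big(r-\log\pi_{\theta(r)}\big)\le1/\lambda'-1/\lambda\qquad\text{for all }r\in\mathcal G_{\lambda'}.
$$

For $Q\in\mathcal G_\lambda$, the continuous map $r\mapsto\log Q+c\,(r-\log\pi_{\theta(r)})$ sends $\mathcal G_{\lambda'}$ into itself. Brouwer's theorem gives a fixed point $r$, for which

$$
\log Q=(1-c)\,r+c\log\pi_{\theta(r)}.
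$$

Lemma 2 with $t=c$ gives (2). ∎

### Proof of Lemma 4

Put $f(\theta)=\mathbb E_\theta g-\mathbb E_0g$ and $k(\theta)=\mathrm{KL}(\pi_\theta\|\pi_0)$. The set of $t\ge0$ for which $tf\le k$ everywhere is a closed interval containing zero. Let $\tau$ be its largest element in $[0,1]$.

The function $f$ is bounded and smooth, with $f(0)=0$ and $\nabla f(0)=0$. Thus $|f|\le C\min\{1,\|\theta\|_2^2\}$ for some $C$. Pinsker's inequality and (F2) give $k\ge c_0\min\{1,\|\theta\|_2^2\}$ for some $c_0>0$. Hence $\tau>0$.

Now $\mathrm{KL}(\pi_\theta\|Q_\tau)-\mathrm{KL}(\pi_0\|Q_\tau)=k-\tau f\ge0$, so $0$ is the oracle of $Q_\tau$. Lemma 3 gives $k-\tau f\ge ck$. Thus $\tau/(1-c)$ also belongs to the interval, which is possible only if $\tau=1$. ∎

### Proof of Lemma 5

For every prefix, including complete answers, set $L_s(\theta)=\pi_\theta(s)/\pi_0(s)$. These functions are bounded, equal $1$ at $\theta=0$, and span $\mathcal F$. At an active prefix,

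$$
L_{sa}=L_s\,\frac{e^{\theta^\top\psi(s,a)}}{\int e^{\theta^\top z}\,d\nu_s(z)},\qquad
L_s=\sum_a\pi_0(a\mid s)L_{sa}. \tag{6}
$$

At a prompt with no tokens, $L_s=1$. At an inactive prefix, $L_{sa}=L_s$. Differentiating (6) gives

$$
\psi(s,a)=\nabla L_{sa}(0)-\nabla L_s(0). \tag{7}
$$

**Perfect recall implies minimal dimension.** We claim that $L_s$ depends only on $\operatorname{last}(s)$. If there is no last move, then $L_s=1$. If two prefixes have the same last move, that move was made at two shorter prefixes in the same information set. Those prefixes share their menu and their own last move. The claim follows from (6) by induction on length.

Order the information sets by the length of their shortest prefix. The last move of a set $I$ is either $\varnothing$ or a move of an earlier set. The moves of $I$ contribute $|\operatorname{supp}\nu_I|$ functions. By the second identity in (6), a nontrivial combination of them lies in the span of $1$ and the earlier functions. Therefore

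$$
\dim\mathcal F\le1+\sum_I(|\operatorname{supp}\nu_I|-1)=d+1.
$$

**Minimal dimension implies perfect recall.** Suppose $\dim\mathcal F=d+1$, and let $\mathcal N$ be the set of distinct functions among the $L_s$. We count the linear relations on $\mathcal N$ and then determine all those of the form (6).

*Step 1: the functions $\log f$, for $f\in\mathcal N\setminus\{1\}$, are linearly independent.* By (3), $\mathcal F$ has a basis $1,\xi_1,\dots,\xi_d$ such that $\xi(0)=0$ and the Jacobian of $\xi$ at $0$ is the identity. The image of $\xi$ contains a neighborhood of zero. Each $f\in\mathcal N\setminus\{1\}$ equals $1+\gamma_f^\top\xi$, where the vectors $\gamma_f$ are distinct and nonzero.

Choose $z$ so that the numbers $\beta_f=\gamma_f^\top z$ are distinct and nonzero. A relation $\sum_fc_f\log f=0$ gives $\sum_fc_f\log(1+t\beta_f)=0$ for small $t$. Its Taylor coefficients give $\sum_fc_f\beta_f^n=0$ for all $n\ge1$. By the Vandermonde determinant, every $c_f$ is zero.

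*Step 2: counting relations.* Form a graph on $\mathcal N$ by joining $L_{sa}$ and $L_{sb}$ for all $s,a,b$. Along such an edge,

$$
\log(L_{sa}/L_{sb})=\theta^\top\big(\phi(s,a)-\phi(s,b)\big).
$$

The members of a connected component are thus distinct exponentials of linear functions, multiplied by a common positive factor. In particular, they are linearly independent. The set $\{1\}$ is a component, because a nonconstant exponential is unbounded. Let $k$ be the number of other components.

The edge log-ratios span the $d$-dimensional space of linear functions of $\theta$. By Step 1, their span has dimension $\sum_K(|K|-1)$, where $K$ ranges over components. Therefore

$$
\sum_K(|K|-1)=d. \tag{8}
$$

It follows that $|\mathcal N|=d+k+1$. Since $\mathcal N$ spans $\mathcal F$, its linear relations form a space of dimension $k$.

*Step 3: a basis of relations.* At an active prefix $s$, the children give at least two distinct functions $L_{sa}$. These lie in one component $K(s)\ne\{1\}$. Let $r_s\in\mathbb R^{\mathcal N}$ be the coefficient vector of the relation

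$$
L_s-\sum_a\pi_0(a\mid s)L_{sa}=0.
$$

Independence within components forces $L_s\notin K(s)$. Thus $r_s$ has at least two nonzero entries in $K(s)$. It has exactly one nonzero entry outside $K(s)$, and that entry equals $1$.

For a component $K\ne\{1\}$, choose a shortest prefix whose function lies in $K$. Its immediate predecessor $s_K$ is active and has $K(s_K)=K$. Call the component containing $L_{s_K}$ the *parent* of $K$. If the parent is $K'\ne\{1\}$, then $s_{K'}$ is shorter than $s_K$. The components therefore form a tree rooted at $\{1\}$.

Consider a combination

$$
r=\sum_{K\in\mathcal T}\alpha_Kr_{s_K},\qquad \mathcal T\ne\emptyset,\quad\text{all }\alpha_K\ne0. \tag{9}
$$

Its entries in a component $K$ come only from the terms indexed by $K$ and its children. Hence, if $K\in\mathcal T$ has no child in $\mathcal T$, then $r$ has at least two nonzero entries in $K$. In particular, $r\ne0$. The $k$ vectors $r_{s_K}$ are therefore a basis of all relations.

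*Step 4: $r_s=r_{s_{K(s)}}$ for every active $s$.* Expand $r_s$ as in (9). It has only one nonzero entry outside $K(s)$, so $K(s)$ is the only member of $\mathcal T$ without a child in $\mathcal T$. Thus $\mathcal T$ is a path descending from some component $K_1$ to $K(s)$.

The parent of $K_1$ carries one nonzero entry of $r_s$. If $K_1\ne K(s)$, then $K_1$ carries another. Indeed, $r_{s_{K_1}}$ has at least two nonzero entries there, and the only child of $K_1$ in $\mathcal T$ can cancel at most one. This would give two nonzero entries outside $K(s)$, which is impossible. Hence $\mathcal T=\{K(s)\}$. Comparing the entry outside $K(s)$ shows that the coefficient is $1$.

*Step 5: counting information sets.* By Step 4, all active prefixes with $K(s)=K$ have the same function $L_s$ and the same law of $L_{sa}$ under $\pi_0(\cdot\mid s)$. By (7), they have the same menu, with at most $|K|$ moves.

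They also have the same last move. If $L_s=1$, no move precedes $s$, because no child of an active prefix has function $1$. Otherwise, $L_s=L_{s'a}$, where $s'$ is the last active prefix before $s$. The component $K(s')$ is the one containing $L_s$, and it determines $L_{s'}$ by Step 4. Equation (7) then determines $\operatorname{last}(s)$ from $L_s$.

The left side of (1) is therefore at most $\sum_K(|K|-1)$, which equals $d$ by (8). ∎

### Proof of Lemma 6

The features are bounded, so $V_\theta(s)$ is bounded and Lipschitz in $\theta$, uniformly in $s$ and $H$. A Taylor expansion around $\theta=u_H/\sqrt H$ gives, uniformly over answers,

$$
\ell=u_H^\top Y+\tfrac12u_H^\top Vu_H+O(H^{-1/2}),\qquad
V=\frac1H\sum_hV_0(s_h)+O(H^{-1/2}). \tag{10}
$$

Condition on the prompt $x_j$. Under $\pi_\theta$, the vector $Y$ is a sum of $H$ martingale differences of norm at most $2/\sqrt H$, with predictable covariance $V$. Azuma's inequality and (10) bound all the moments.

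In particular, $\mathrm{KL}(\pi_\theta\|\pi_0)=\mathbb E_\theta\ell$ is bounded. For any event $A$, data processing gives

$$
\pi_\theta(A)\log\frac1{\pi_0(A)}\le\mathrm{KL}(\pi_\theta\|\pi_0)+\log2.
$$

Events of vanishing probability under $\pi_0$ therefore have vanishing probability under $\pi_\theta$. By Assumption 1 and (10), $V\to\Sigma_j$ in probability under $\pi_\theta$. The martingale central limit theorem and (10) give the joint limit. ∎

### Proof of Lemma 7

An oracle $\theta$ satisfies $J_R(\theta)\ge J_R(0)\ge0$. Its KL to $\pi_0$ is thus at most $1/\lambda$ on average, and at most $m/\lambda$ at each prompt.

Suppose there are oracles $\theta_H$ with $\sqrt H\|\theta_H\|_2>M$ along a subsequence. Put $u_H=M\theta_H/\|\theta_H\|_2$ and $\theta'_H=u_H/\sqrt H$. Pass to a further subsequence on which $u_H\to u$. Choose a prompt $x_j$ with

$$
\sigma^2:=u^\top\Sigma_ju\ge M^2\lambda_{\min}(\Sigma),
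$$

and condition on it.

Let $\ell'=\log(\pi_{\theta'_H}/\pi_0)$ and $A=\{\ell'\le0\}$. We have $\theta_H=t\theta'_H$ with $t>1$. By concavity of the log-likelihood, $\log(\pi_{\theta_H}/\pi_0)\le t\ell'\le\ell'$ on $A$. The testing inequality gives

$$
\tfrac12e^{-m/\lambda}\le\pi_{\theta_H}(A)+\pi_0(A^c)\le\pi_{\theta'_H}(A)+\pi_0(A^c)=\mathbb E_{\theta'_H}\min\{1,e^{-\ell'}\}.
$$

By Lemma 6, the right side tends to $2\,\mathbb P(Z>\sigma/2)$. This is a contradiction once $M$ is large enough in terms of $m$, $\lambda$, and $\Sigma$. ∎

## E Proofs in Section 5

### Proof of Theorem 4

We find a reward whose oracle students are far apart and then break the tie in each possible way. Fix $\eta\in(0,1)$ small enough that

$$
\rho_\eta:=1-v+\eta+(1+\eta)\frac{d+1}N<1.
$$

**Constructing the reward.** By Lemma 1, some closed ball $\Theta$ contains $O(Q)$ for every $Q\in\mathcal G_\lambda$. Since the tasks are disjoint, the sets

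$$
U_k=\{\theta\in\Theta:\pi_\theta(E_k)<(1+\eta)/N\}
$$

form a relatively open cover of $\Theta$. Take the partition of unity from Appendix B and divide it by its pointwise maximum, so that $\max_kh_k(\theta)=1$. Define

$$
R_\theta=(1-\eta)\sum_kh_k(\theta)\mathbf 1_{E_k},\qquad P_\theta\propto\pi_{\rm pre}e^{R_\theta/\lambda}.
$$

By Lemma 1 and Carathéodory's theorem, the correspondence $\theta\mapsto\operatorname{conv}O(P_\theta)$ has nonempty convex values and a closed graph. Kakutani's theorem gives a finite convex combination

$$
\bar\theta=\sum_i\alpha_i\theta_i,\qquad\theta_i\in O(P),\qquad P:=P_{\bar\theta}.
$$

Let $E$ be the union of the tasks with $h_k(\bar\theta)>0$. There are at most $d+1$ such tasks, and $\bar\theta\in U_k$ for each. Hence

$$
\pi_{\bar\theta}(E)\le(1+\eta)(d+1)/N. \tag{11}
$$

For some $k$, we have $(1-\eta)\mathbf 1_{E_k}\le R_{\bar\theta}\le\mathbf 1_E$. The hypothesis on task $k$ and the optimality of $\theta_i$ give

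$$
\pi_{\theta_i}(E)\ge J_{R_{\bar\theta}}(\theta_i)\ge v-\eta\qquad\text{for every }i. \tag{12}
$$

**Separating the oracles.** Let $G=\prod_i\pi_{\theta_i}^{\alpha_i}$, an unnormalized measure on $\mathcal Y$. Concavity of the log-likelihood gives $G\le\pi_{\bar\theta}$. The arithmetic–geometric mean inequality gives $G\le\sum_i\alpha_i\pi_{\theta_i}$. Use the first bound with (11) on $E$, and the second with (12) on $E^c$. This yields $G(\mathcal Y)\le\rho_\eta$. By Jensen's inequality, every policy $\pi$ satisfies

$$
\sum_i\alpha_i\mathrm{KL}(\pi\|\pi_{\theta_i})=\mathbb E_\pi\log\frac\pi G\ge\log\frac1{\rho_\eta}>0. \tag{13}
$$

In particular, the $\theta_i$ are not all equal. Since $P\in\mathcal G_{\lambda/(1-\eta)}$, we conclude that $\lambda_c\ge\lambda/(1-\eta)>\lambda$.

**Breaking the tie.** Fix $\delta>0$ and set $Q_i\propto P^{1-t}\pi_{\theta_i}^t$. For small $t>0$, Lemma 2 and (F3) show that $Q_i\in\mathcal Q(P,\delta)$, with unique oracle $\theta_i$. By (13), every $\hat\theta$ satisfies

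$$
\max_i\mathbb E\,\mathcal K_{Q_i}(\hat\theta)\ge\log(1/\rho_\eta).
$$

The policy $P$ has two distinct oracles, so it is not a student. As $t\downarrow0$,

$$
\mathrm{KL}(P\|Q_i)\to0,\qquad \min_\theta\mathrm{KL}(\pi_\theta\|Q_i)\to\mathrm{KL}(\pi_{\theta_i}\|P)>0.
$$

For small $t$, the teacher therefore has a higher true regularized return than every student under each $Q_i$. Letting $\eta\downarrow0$ proves the theorem. ∎
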